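# TR-Replay: An Optimal Variance-Reduced Trust-Region Method for Sampling without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a stochastic trust-region method for nonconvex finite sums that does not need unbiased mini-batches. It reads the $N$ components in randomly reshuffled passes and holds at most $B$ of them at a time. Like the TRSVR method of Fang, Zheng and Lavaei, it uses no function values and accepts bounded Hessian approximations that depend on the gradient estimate. It finds a point with $\mathbb E\|\nabla f\|^2\le\epsilon$ at sample complexity $\mathcal O(N+N^{2/3}B^{-1/6}\epsilon^{-1})$. In comparison, TRSVR attains $\mathcal O(N+N^{2/3}\epsilon^{-1})$ with independent sampling, and the best earlier bound known to us for shuffled passes is $\mathcal O(N\epsilon^{-1})$. We also prove a matching lower bound for all randomized methods, even those that choose the order of each pass adaptively. In particular, without a buffer, sampling without replacement is worse than independent sampling by a factor of order $N^{1/6}$.

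## 1. Introduction

This paper concerns the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

with smooth, possibly nonconvex components. The goal is a point with $\mathbb E\|\nabla f(x)\|^2\le\epsilon$.

Fang, Zheng and Lavaei (2026) introduced TRSVR, which places the SVRG estimator inside a trust-region iteration. Their main theorem gives $\mathcal O(\epsilon^{-1})$ iterations and $\mathcal O(N+N^{2/3}\epsilon^{-1})$ samples. It assumes smooth components, bounded Hessian approximations, and conditionally unbiased mini-batches. With independent sampling, the first-order methods SPIDER and PAGE need only $\mathcal O(N+N^{1/2}\epsilon^{-1})$ samples, and this is optimal (Fang et al., 2018; Li et al., 2021; Peng et al., 2026).

Large data sets are usually read in shuffled passes, where unbiasedness fails. A component that has been read does not return before the next pass, and the iterate depends on which components were read. For such passes, the variance reduction guarantees known to us are no better than the $\mathcal O(N\epsilon^{-1})$ cost of gradient descent. We therefore ask:

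> *How much of the benefit of variance reduction survives when each component is loaded once per pass?*

We answer this up to absolute constants.

1. **Algorithm.** TR-Replay keeps the radius rule and subproblem of TRSVR. It updates a recursive gradient estimate with newly loaded components, and corrects the bias by replaying a few stored ones.

2. **Upper bound.** We prove the convergence inequality of TRSVR without unbiased sampling. With a buffer of $B$ components, the factor $N^{2/3}$ in the sample complexity becomes $N^{2/3}B^{-1/6}$ (Theorem 4.4 and Corollary 4.5). The setting of TRSVR is the case $B=N$, where we recover the known optimal factor $N^{1/2}$.

3. **Lower bound.** No randomized method improves this rate, whatever its estimator, step rule or ordering of the data (Theorem 4.6 and Corollary 4.7).

| Result | Data access | Order of sample complexity |
|---|---|---|
| TRSVR | independent sampling | $N+N^{2/3}/\epsilon$ |
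| SPIDER, PAGE | independent sampling | $N+N^{1/2}/\epsilon$ |
| Shuffled SVRG and SARAH | shuffled passes | $N/\epsilon$ |
| **TR-Replay** | reshuffled passes, buffer $B$ | $N+N^{2/3}B^{-1/6}/\epsilon$ |
| **Lower bound** | passes in any order, buffer $B$ | $N+N^{2/3}B^{-1/6}/\epsilon$ |

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or operator norm, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$. Scalar functions act on vectors entrywise. The iterate at inner step $s$ of outer iteration $k$ is $x_{k,s}$, and $g_{k,s}=\nabla f(x_{k,s})$. The letter $C$ denotes absolute constants that may change between occurrences. Throughout,

$$M:=N^{1/3}B^{1/6}.$$

## 2. Related Work

**Stochastic trust-region methods.** Curtis and Shi (2022) studied trust-region steps whose radius is set from a stochastic gradient, without function values. TRSVR adds SVRG (Johnson and Zhang, 2013) and matches the nonconvex rate of Reddi et al. (2016). Our radius rule, subproblem and one-step inequality come from TRSVR.

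**Variance reduction with and without replacement.** Our recursive update is a weighted form of SARAH (Nguyen et al., 2017), which also underlies SPIDER and PAGE. Shamir (2016) analyzed SVRG for least squares on part of a single permutation. Our inner loop likewise uses only part of a permutation. For nonconvex problems, Malinovsky et al. (2023) and Medyakov et al. (2025) obtain $\mathcal O(N\epsilon^{-1})$ for shuffled variance-reduced methods.

**Lower bounds.** The bounds of Safran and Shamir (2020) and Cha et al. (2023) concern shuffled SGD rather than all methods. We use the hidden chains and random rotations of Woodworth and Srebro (2016) and Carmon et al. (2020). As in Peng et al. (2026), we spread a hidden direction over many components and pair it with a bounded radial map.

We borrow two further ideas. An accurate mean estimate can reveal the samples that produced it (Dwork et al., 2015). A high-dimensional objective can also make the iterate record its training sample, as in overfitting constructions for gradient methods (Amir et al., 2021; Schliserman et al., 2025). Our construction realizes both effects with smooth components, against every method, and without creating early stationary points.

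## 3. Algorithm Design

A *pass* loads each component exactly once, one after another. A method may evaluate a component at any points, but only while holding it. It holds at most $B\in[N]$ components at a time, including the one just loaded, so $B=1$ means no buffer. Storage of vectors and indices is unrestricted.

The *sample complexity* is the number of loads plus the number of component evaluations. In particular, skipped components are charged. Under random access, holding a component only requires storing its index, so the setting of TRSVR is the case $B=N$.

Each outer iteration of TR-Replay uses two passes. The first computes $\bar g_{k,0}=g_{k,0}$. The second supplies consecutive mini-batches $I_{k,1},\dots,I_{k,S-1}$ of size $b$, processed one component at a time. Set

$$\tau=\lceil S/B\rceil,\qquad b'=\max\{1,\lfloor B/S\rfloor\}.$$

The *replay times* are the integers $s\in\{2\tau,3\tau,\dots\}$ with $s<S$. Before the second pass, we draw $b'$ positions independently and uniformly from $[(s-\tau)b]$ for each replay time $s$. The components arriving at these positions form a multiset $J_{k,s}$ and are kept in the buffer. For $s\ge1$, the estimator is

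$$\begin{aligned}\bar g_{k,s}=\bar g_{k,s-1}&+\frac{N-(s-1)b}{Nb}\sum_{i\in I_{k,s}}\big(\nabla f_i(x_{k,s})-\nabla f_i(x_{k,s-1})\big)\\&+\frac{(s-\tau)b}{Nb'}\sum_{i\in J_{k,s}}\big(\nabla f_i(x_{k,s})-\nabla f_i(x_{k,s-\tau})\big),\end{aligned}\tag{2}$$

where the second line is present only at replay times. The first line tracks the unread components, and the second tracks those already read. At most $b'(\lceil S/\tau\rceil-1)\le B-1$ components are stored, so the buffer limit is respected.

The radius is $\Delta_{k,s}=\alpha\|\bar g_{k,s}\|$, and the step $\Delta x_{k,s}$ approximately solves

$$\min_{\|\Delta x\|\le\Delta_{k,s}}\ \bar g_{k,s}^T\Delta x+\tfrac12\Delta x^TH_{k,s}\Delta x.\tag{3}$$

**Algorithm 1 (TR-Replay).** The input is $x_{0,0}$, $B$, $b$, $S$ and $\alpha$. For $k=0,1,\dots$:

1. Compute $\bar g_{k,0}=g_{k,0}$ in one pass.
2. Draw the replay positions and begin a new pass.
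3. For $s=0,\dots,S-1$:
   - if $s\ge1$, load $I_{k,s}$, keep the components at replay positions, and compute (2);
   - choose $H_{k,s}$, obtain $\Delta x_{k,s}$ from (3), and set $x_{k,s+1}=x_{k,s}+\Delta x_{k,s}$.
4. Skip the rest of the pass, empty the buffer, and set $x_{k+1,0}=x_{k,S}$.

The step must be feasible for (3) and at least as good as the Cauchy point. Comparing it with the boundary point in the direction $-\bar g_{k,s}$ gives the following standard fact.

**Lemma 3.1 (Cauchy Reduction).** Every step satisfies

$$\bar g_{k,s}^T\Delta x_{k,s}+\tfrac12\Delta x_{k,s}^TH_{k,s}\Delta x_{k,s}\le-\|\bar g_{k,s}\|\Delta_{k,s}+\tfrac12\|H_{k,s}\|\Delta_{k,s}^2 .$$

## 4. Algorithm Analysis

The first assumption is that of TRSVR. The second replaces its unbiasedness assumption.

**Assumption 4.1.** Each $\nabla f_i$ is $L$-Lipschitz, $f(x_{0,0})-\inf f\le D$, and $\|H_{k,s}\|\le\kappa_H$ for all $k,s$.

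**Assumption 4.2.** The passes have independent, uniformly random orders. The matrix $H_{k,s}$ and the step $\Delta x_{k,s}$ are determined by the problem, the earlier outer iterations, the batches $I_{k,t},J_{k,t}$ with $t\le s$, and independent randomness.

Thus $H_{k,s}$ may depend on $\bar g_{k,s}$ in any way, but it cannot anticipate future batches. As for TRSVR, the resources used to form it are not counted.

**Definition 4.3.** A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$.

### 4.1. Main theorems

**Theorem 4.4 (Global Convergence).** Let Assumptions 4.1 and 4.2 hold. Choose positive integers $b,S$ and a parameter $\alpha>0$ with

$$bS\le M^2,\qquad \alpha\le\min\Big\{\frac1{2(L+2\kappa_H)},\ \frac1{16L}\sqrt{\frac bS}\Big\}.\tag{4}$$

Then for every $K\ge0$,

$$\mathbb E\Big[\frac1{(K+1)S}\sum_{k=0}^K\sum_{s=0}^{S-1}\|g_{k,s}\|^2\Big]\le\frac{4D}{\alpha(K+1)S}.$$

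Moreover, the whole sequence $g_{k,s}$ tends to zero almost surely.

**Corollary 4.5.** Take $b=S=\lfloor M\rfloor$ and the largest $\alpha$ allowed by (4). A uniformly chosen iterate is $\epsilon$-stationary after at most $M+64(L+\kappa_H)D/\epsilon$ inner iterations, at sample complexity

$$\mathcal O\Big(N+\frac{N^{2/3}}{B^{1/6}}\cdot\frac{(L+\kappa_H)D}{\epsilon}\Big).$$

The next theorem applies to every method in the access model of Section 3. The method may choose the order of each pass adaptively and keep components between passes. An evaluation may return the value and all existing derivatives of the component.

**Theorem 4.6 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $1\le B\le cN$ and $L,D,\epsilon>0$. Let $P,Q$ be positive integers with

$$P\le\frac{c\,LD}{N^{1/3}B^{1/6}\,\epsilon}.$$

Then there is a dimension $d$ in which every randomized method with at most $P$ passes and $Q$ evaluations fails to return an $\epsilon$-stationary point on some instance of (1). This instance has $L$-Lipschitz component gradients and $f(0)-\inf f\le D$.

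The budget $Q$ affects only the dimension. Extra computation on the held components therefore cannot save passes.

**Corollary 4.7.** Let $N$ and $LD/\epsilon$ exceed an absolute constant. For every $B\in[N]$, the optimal dimension-free sample complexity with value and gradient evaluations is

$$\Theta\Big(N+\frac{N^{2/3}}{B^{1/6}}\cdot\frac{LD}{\epsilon}\Big).$$

Hence random reshuffling is optimal among all rules for ordering the passes. SPIDER and PAGE can run with one component held at a time, so for $B=1$ and small $\epsilon$, independent sampling is faster by a factor of order $N^{1/6}$. Removing this gap requires a buffer of size $\Omega(N)$.

### 4.2. Analysis outline

Appendix B proves the upper bound from two lemmas. Write $e_{k,s}=\bar g_{k,s}-g_{k,s}$.

**Lemma 4.8 (One-Step Reduction).** Under the hypotheses of Theorem 4.4,

$$f(x_{k,s+1})-f(x_{k,s})\le-\tfrac34\alpha\|\bar g_{k,s}\|^2+\alpha\|e_{k,s}\|\,\|\bar g_{k,s}\|.$$

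**Lemma 4.9 (Upper Bound of Bias and Variance).** Under the same hypotheses,

$$\sum_{s=0}^{S-1}\mathbb E\|e_{k,s}\|^2\le\frac{16L^2S}{b}\sum_{s=0}^{S-1}\mathbb E\|\Delta x_{k,s}\|^2 .$$

*Sketch of proof of Theorem 4.4.* By Lemma 4.9 and the radius rule, the root mean square of the errors is at most a quarter of that of the estimates. Summing Lemma 4.8 then gives the result.

*Sketch of proof of Theorem 4.6.* Appendix C builds a chain of $P$ stages, each of which lowers the objective by $\mathcal O(M)$. A stage has three parts.

1. The method must estimate a noisy mean, which takes about $M^2$ components.
2. The objective traces this estimate back to its sources. It then drives the iterate into coordinates labelled by large sets $U$ of components already read.
3. The direction that completes the stage depends on $U$ and is split into $32B$ pieces, held only by members of $U$.

Once all of $U$ has been read, at most $2B$ of its members are accessible during that pass. Each stage therefore costs a pass.

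## 5. Discussion and Future Work

The exponent reflects a balance between two errors. After $n$ steps of length $\ell$ with $b=1$, the fresh samples contribute an error of order $L\ell\sqrt n$. The components already read have total weight $n/N$ and are represented by $B$ replays, which contribute order $L\ell n^2/(N\sqrt B)$. The two agree at $n=M^2$.

The results have limitations. The upper bound needs a new shuffle in each outer iteration, and the optimal rate for a single shuffle is not determined here. The hard instance has very large dimension, so better rates may hold when $d$ is small. The buffer is measured in components rather than bits. We report no experiments.

## 6. Conclusion

The guarantee of TRSVR can be obtained without unbiased mini-batches, and a buffer of $B$ components lowers the leading term of its sample complexity by $B^{1/6}$. The resulting rate is optimal among all methods that read the data in passes.

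## A. Useful lemmas

**Lemma A.1.** Draw $b$ vectors uniformly, with or without replacement, from a finite list of vectors of norm at most $G$. Their average $X$ satisfies $\mathbb E\|X-\mathbb EX\|^2\le G^2/b$.

*Proof.* Each centered draw has second moment at most $G^2$. The centered list sums to zero, so two different centered draws have nonpositive expected inner product. Expand the square. ∎

**Lemma A.2.** Let $O:\mathbb R^n\to\mathbb R^{d_0}$ be a uniformly random linear isometry, with $d_0>n$. Reveal its restrictions to increasing subspaces, each chosen from the earlier restrictions and data independent of $O$. Let $V$ be the current subspace, and let $y$ be determined by the information so far. Then

$$\mathbb P\big(\|P_{V^\perp}O^Ty\|>\eta\|y\|\big)\le\frac{n}{(d_0-n)\eta^2},$$

where $P_{V^\perp}$ denotes orthogonal projection.

*Proof.* By induction and rotation invariance, $O|_{V^\perp}$ is conditionally a uniform isometry into $(OV)^\perp$. Thus $\langle Oe,y\rangle^2$ has conditional mean at most $\|y\|^2/(d_0-n)$ for each unit $e\in V^\perp$. Sum over an orthonormal basis and apply Markov's inequality. ∎

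Fix a smooth $\chi:\mathbb R\to\mathbb R$ with $0\le\chi'\le1$, $\chi(t)=t$ for $t\le1$, and $\chi(t)=3/2$ for $t\ge2$. On any Euclidean space, including $\mathbb R$, define

$$\rho(z)=8\chi\Big(\frac{\|z\|}8\Big)\frac z{\|z\|},\qquad \rho_R(z)=R\rho(z/R),\qquad h(\omega,z)=\omega^2\rho(z/\omega)\quad(\omega>0),$$

with $\rho(0)=0$ and $h(0,z)=0$. The map $\rho$ is the identity for $\|z\|\le8$ and equals $12z/\|z\|$ for $\|z\|\ge16$. In every dimension,

$$\|\rho\|\le12,\qquad 0\preceq\nabla\rho\preceq I,\qquad \|\nabla^j\rho(z)\|\le C(1+\|z\|)^{-j}\quad(j=1,2).$$

Hence, for $\omega>0$, the first derivatives of $h$ are bounded by $C\omega$ and its second derivatives by $C$.

Dots denote derivatives along a line of speed at most one. Call a Lipschitz map $\omega=(\omega_a)_a$ with nonnegative entries *regular* if:

- each $\omega_a$ has a locally Lipschitz gradient on $\{\omega_a>0\}$;
- almost everywhere on every such line, $\sum_{a:\,\omega_a>0}(\dot\omega_a^2+\omega_a|\ddot\omega_a|)\le C$.

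**Lemma A.3.** If $\omega$ is regular and $\|v_a\|\le C$, then $E(y,z)=\sum_a\langle v_a,h(\omega_a(y),z_a)\rangle$ has a $C$-Lipschitz gradient. Its derivative in a unit direction of $y$ is at most $C\sum_a\omega_a|\dot\omega_a|$ in absolute value.

*Proof.* The $a$-th summand is $\mathcal O(\omega_a^2)$ and has gradient $\mathcal O(\omega_a)$. It is therefore continuously differentiable, with zero gradient where $\omega_a=0$. Where $\omega_a>0$, its second derivative along a line is bounded almost everywhere by

$$C(\dot\omega_a^2+\|\dot z_a\|^2+\omega_a|\ddot\omega_a|).$$

So its first derivative is Lipschitz along the line, and its second derivative vanishes almost everywhere on $\{\omega_a=0\}$. Summing gives $|\ddot E|\le C$ almost everywhere on every line, which implies that $\nabla E$ is $C$-Lipschitz. The last claim follows from $\|\partial_\omega h\|\le C\omega$. ∎

## B. Proof of TR-Replay

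**Proof of Lemma 4.8.** Omit the indices. Lemma 3.1 gives $\bar g^T\Delta x\le-\|\bar g\|\Delta+\kappa_H\Delta^2$. By smoothness,

$$f(x+\Delta x)-f(x)\le-\|\bar g\|\Delta+\|e\|\Delta+\tfrac12(L+2\kappa_H)\Delta^2 .$$

Insert $\Delta=\alpha\|\bar g\|$ and use (4). ∎

**Proof of Lemma 4.9.** Omit $k$. For $1\le t<S$, put

$$A_t=I_1\cup\dots\cup I_t,\qquad \delta_{i,t}=\nabla f_i(x_t)-\nabla f_i(x_{t-1}),\qquad \ell_t=\|x_t-x_{t-1}\|.$$

Set $A_0=\emptyset$ and $\ell_t=0$ for $t\le0$. Then $\|\delta_{i,t}\|\le L\ell_t$. The parameter choices give

$$(bS)^3\le N^2B,\qquad \tau-1\le S/B,\qquad \tau/b'\le2S/B.\tag{5}$$

Condition on the history that determines $x_s$. By Assumption 4.2, $I_s$ is a uniform $b$-subset of $[N]\setminus A_{s-1}$. Independently, $J_s$ consists of independent uniform draws from $A_{s-\tau}$. The two update terms in (2) thus have conditional means

$$\frac1N\sum_{i\notin A_{s-1}}\delta_{i,s}\qquad\text{and}\qquad \mathbf 1_{\{\tau\mid s\}}\,\frac1N\sum_{t=s-\tau+1}^s\ \sum_{i\in A_{s-\tau}}\delta_{i,t}.$$

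Since $e_0=0$ and $g_s-g_{s-1}=N^{-1}\sum_i\delta_{i,s}$, we obtain

$$e_s=Z_s-R_s,\qquad R_s=\frac1N\sum_{t=1}^s\sum_{i\in W_{t,s}}\delta_{i,t}.$$

Here $Z_s$ is the martingale of centered updates. With $t^+=\tau\lceil t/\tau\rceil$, the set $W_{t,s}$ equals $A_{t-1}\setminus A_{t^+-\tau}$ if $t^+\le s$, and equals $A_{t-1}$ otherwise.

*The martingale.* The replay windows are disjoint, and $\|x_s-x_{s-\tau}\|^2\le\tau\sum_{t=s-\tau+1}^s\ell_t^2$. Lemma A.1 and (5) give, for every $s<S$,

$$\mathbb E\|Z_s\|^2\le L^2\Big(\frac1b+\frac{(bS)^2\tau}{N^2b'}\Big)\sum_t\mathbb E\ell_t^2\le\frac{3L^2}b\sum_t\mathbb E\ell_t^2 .$$

*The bias.* If $t^+\le s$, then $|W_{t,s}|\le(\tau-1)b$. Otherwise $t\ge s-\tau+2$ and $|W_{t,s}|\le bS$. Therefore

$$\|R_s\|\le\frac{Lb}N\Big((\tau-1)\sum_{j=0}^{S-1}\ell_{s-j}+S\sum_{j=0}^{\tau-2}\ell_{s-j}\Big).$$

Apply the triangle inequality to these shifted sequences, and then use (5):

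$$\Big(\sum_s\|R_s\|^2\Big)^{1/2}\le\frac{2LbS(\tau-1)}N\Big(\sum_t\ell_t^2\Big)^{1/2}\le2L\sqrt{\frac Sb}\Big(\sum_t\ell_t^2\Big)^{1/2}.$$

Minkowski's inequality and $(\sqrt3+2)^2\le16$ finish the proof. ∎

**Proof of Theorem 4.4.** Let $\Gamma=\sum_{k\le K}\sum_{s<S}\mathbb E\|\bar g_{k,s}\|^2$. It is finite, since the iterates are bounded over any fixed number of steps. Lemma 4.9, the radius rule and (4) give $\sum_{k,s}\mathbb E\|e_{k,s}\|^2\le\Gamma/16$. Summing Lemma 4.8 and applying Cauchy–Schwarz yields

$$D\ge\tfrac34\alpha\Gamma-\tfrac14\alpha\Gamma=\tfrac12\alpha\Gamma.$$

Hence $\sum_{k,s}\mathbb E\|g_{k,s}\|^2\le(5/4)^2\Gamma\le4D/\alpha$. Letting $K\to\infty$ shows that $\sum_{k,s}\|g_{k,s}\|^2$ is almost surely finite. ∎

**Proof of Corollary 4.5.** Here $1/\alpha\le16(L+\kappa_H)$ and $M/2\le S\le M$. Take $K+1=\lceil4D/(\alpha S\epsilon)\rceil$. Each outer iteration uses $2N$ loads and at most $N+2bS+2B\le5N$ evaluations. Finally, $N/M=N^{2/3}B^{-1/6}$. ∎

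## C. Proof of the lower bound

Let $m=\lceil M\rceil$ and $B'=32B$. If $B\le cN$ with $c$ small enough, then

$$m^3\ge N\sqrt B,\qquad 720B'\le m^2\le N.\tag{6}$$

We first construct two tools, a tracing map and a relay.

### C.1. The tracing map

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and put

$$p_i=e_i+\frac{e_0}m,\qquad \bar p=\frac mN\sum_{i=1}^Np_i,\qquad \gamma=\frac{\sqrt N}{m^2}.$$

Then $1\le\|\bar p\|\le\sqrt2$. For $\xi\in\mathbb R^{N+1}$, let $\sigma_i=\langle p_i,\xi\rangle$. For $\delta\in[1,2]$, let $\vartheta_\delta$ be the unique solution of

$$\vartheta_\delta=\delta+\frac1{m^2}\sum_{i=1}^N(\sigma_i-\vartheta_\delta)_+ .\tag{7}$$

It increases with $\delta$. Define

$$\vartheta=\int_1^2\vartheta_\delta\,d\delta,\qquad \lambda_i=(\sigma_i-\vartheta)_+ .$$

**Lemma C.1 (Tracing).**

(a) The gradient $\nabla\vartheta$ has norm at most $1/m$ and is $2/m^2$-Lipschitz. Also $\|\lambda\|\le\|\xi\|+m$ and $\|\lambda\|_1\le m(\|\xi\|+m)$.

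(b) If $\|\xi/m-4\bar p\|\le1/10$, then $\|\min\{\gamma\lambda,1/m\}\|\ge1/10$.

(c) Suppose $\xi$ is at distance less than $1/(4N)$ from $\operatorname{span}\{p_i:i\in A\}$. Then $\lambda_i=0$ for $i\notin A$, and the sum in (7) may be restricted to $A$. In particular, $\lambda$ is determined by $(\sigma_i)_{i\in A}$.

*Proof.* (a) Let $\Pi$ be the projection onto the convex cone generated by the $p_i$. We claim that

$$\Pi(\xi-\delta me_0)=\sum_i(\sigma_i-\vartheta_\delta)_+\,p_i.\tag{8}$$

By (7), the residual of this candidate has inner product $(\sigma_i-\vartheta_\delta)-(\sigma_i-\vartheta_\delta)_+$ with $p_i$. This is nonpositive, and it is zero when the coefficient of $p_i$ is positive. These are the optimality conditions for the projection.

The gradient of $\frac12\|\Pi(\cdot)\|^2$ is $\Pi$. By (7) and (8), the $\delta$-derivative of $\frac12\|\Pi(\xi-\delta me_0)\|^2$ is therefore $-m^2(\vartheta_\delta-\delta)$. Integrating gives

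$$\vartheta=\frac32+\frac{\|\Pi(\xi-me_0)\|^2-\|\Pi(\xi-2me_0)\|^2}{2m^2}.$$

Since $\Pi$ is nonexpansive, the bounds on $\nabla\vartheta$ follow. Since $\vartheta\ge\vartheta_1$, (8) also gives

$$\|\lambda\|^2+\|\lambda\|_1^2/m^2\le\|\Pi(\xi-me_0)\|^2\le(\|\xi\|+m)^2.$$

(b) The mean of the $\sigma_i$ is $\langle\bar p,\xi/m\rangle\ge3.9$. Let $\Lambda=\sum_i(\sigma_i-\vartheta_2)_+$. Then

$$\Lambda=m^2(\vartheta_2-2),\qquad \Lambda\ge N(3.9-\vartheta_2)_+\ge m^2(3.9-\vartheta_2).$$

Adding these gives $\|\lambda\|_1\ge\Lambda\ge0.95m^2$. Also $\|\lambda\|\le7m$ by (a).

Put $\zeta=\|\min\{\gamma\lambda,1/m\}\|$. At most $\zeta^2m^2$ indices have $\gamma\lambda_i>1/m$, and by Cauchy–Schwarz they contribute at most $7\zeta m^2$ to $\|\lambda\|_1$. The others contribute at most $\sqrt N\zeta/\gamma=\zeta m^2$. Thus $8\zeta\ge0.95$.

(c) Write $\xi=\sum_{i\in A}c_ip_i+\xi^\perp$ with $\xi^\perp$ orthogonal to the span, and let $\sigma_*=m^{-2}\sum_{i\in A}c_i$. Then $\sigma_i=\sigma_*+c_i$ for $i\in A$, and $\sigma_i<\sigma_*+1/(2N)$ for $i\notin A$. By (7),

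$$\vartheta_1\ge1+\frac1{m^2}\sum_{i\in A}(\sigma_i-\vartheta_1)=1+\sigma_*-\frac{|A|}{m^2}(\vartheta_1-\sigma_*).$$

Hence $\vartheta_1-\sigma_*\ge1/(2N)$. It follows that $\sigma_i<\vartheta_\delta$ for all $i\notin A$ and $\delta\in[1,2]$. ∎

### C.2. The relay

A relay turns an input of constant norm into an output of norm of order $m$. Given an isometry $O:\mathbb R^n\to\mathbb R^{d_0}$, set

$$\eta=\frac1{400\sqrt n},\qquad R=500\sqrt{nN},\qquad r=r(y)=O^T\rho_R(y)-\eta\mathbf 1 .$$

Define $\psi\ge0$ by $\psi(0)=0$ and $\psi'(t)=-\min\{1,(-t-2\eta)_+\}$. Let

$$Y(v)=\max_{u\in\mathcal U}\big(\langle u,v\rangle-\tfrac12\|u\|^2\big),\qquad \mathcal U=\{u\in[0,1/m]^n:\|u\|\le1\}.$$

The function $Y$ depends only on $v_+$, and $0\le Y(v)\le\|v_+\|$. Its gradient is the projection onto $\mathcal U$, which has norm $\min\{1,\|\min\{v_+,1/m\}\|\}$. For an input $\omega\in[0,13\sqrt N]^n$, define

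$$\Psi(\omega,y)=-\sum_ah(\omega_a,r_a)+\sum_a\psi(r_a)-m\,\chi\Big(\frac{Y(\chi(r))}m\Big)+\frac12(\|y\|-R)_+^2 .\tag{9}$$

A coordinate with $\omega_a=0$ and $r_a\in(-2\eta,0)$ has no effect on the first three terms.

**Lemma C.2 (Relay).** If $\|\min\{\omega,1/m\}\|\ge1/10$ and $\|\nabla_y\Psi\|\le1/400$, then $\|\chi(r)_+\|\ge m/12$.

*Proof.* Let $q$ be minus the gradient in $r$ of the first three terms of (9). Each term contributes a nonnegative vector to $q$. We have $q_a\le15\sqrt N$, and $q_a=0$ when $r_a\ge208\sqrt N$. Consequently

$$\|q\|\le R,\qquad \langle q,r+\eta\mathbf 1\rangle\le R\|q\|/2.\tag{10}$$

If $\|y\|>8R$, then $\|\nabla_y\Psi\|\ge7R-\|q\|>1$, which is excluded. Hence $\nabla_y\Psi=-Oq+\mu y$, where $\mu\ge0$, and $\mu=0$ unless $\|y\|>R$. By (10),

$$\|\nabla_y\Psi\|^2\ge\|q\|^2-\mu\|q\|\|y\|+\mu^2\|y\|^2\ge\tfrac34\|q\|^2.$$

Thus $\|q\|\le1/200$.

Let $\bar\omega=\min\{\omega,1/m\}$. If $|r_a|\le\bar\omega_a$, the first term of (9) gives $q_a\ge\bar\omega_a$. If $r_a<-\bar\omega_a$, the second gives $q_a\ge\bar\omega_a-2\eta$. In all cases,

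$$\bar\omega\le\min\{r_+,1/m\}+q+2\eta\mathbf 1.$$

So $u=\nabla Y(\chi(r))$ has norm at least $0.09$.

If $Y(\chi(r))>m$, then $\|\chi(r)_+\|>m$ and we are done. Otherwise the third term gives $q_a\ge u_a$ whenever $r_a\le1$. When $r_a>1$, we have $u_a\le1/m\le\chi(r_a)/m$. Therefore $0.09\le\|q\|+\|\chi(r)_+\|/m$, which proves the claim. ∎

### C.3. The hard instance

The set of *labels* is

$$\mathcal A=\{(U,l):U\subseteq[N],\ |U|\ge m^2/720,\ l\in[m^2]\}.$$

Partition each such $U$ into sets $U_1,\dots,U_{B'}$ of size at least $|U|/(2B')$. This is possible by (6).

There are $P$ stages. Each has blocks of variables $w$, $y^{(1)}$, $y^{(2)}$ and $(z_a)_{a\in\mathcal A}$. Every block lies in its own copy of $\mathbb R^{d_0}$ and has its own isometry into that copy. The domains of the isometries are $\mathbb R^{N+1}$, $\mathbb R^N$, $\mathbb R^{\mathcal A}$ and $\mathbb R^{B'}$, respectively. We suppress the stage index when it is clear.

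The blocks $y^{(1)},y^{(2)}$ are relays, with coordinates $r^{(1)},r^{(2)}$. Put $\xi=O_w^T\rho_m(w)$ and $\phi=\chi(r^{(1)})_+\in[0,3/2]^N$. Define

$$\omega^{(1)}=\gamma\lambda(\xi),\qquad \omega^{(2)}_{(U,l)}=\frac1m\prod_{i\in U}\sin\phi_i\prod_{i\notin U}\cos\phi_i,\qquad \omega^{(3)}=\rho_m\big(r^{(2)}_+\big).$$

Both relay inputs lie in the required range, by Lemma C.1(a) for the first.

For $a=(U,l)$, let $O_a$ be the isometry of $z_a$, and let $O_{a,j}$ be its $j$-th column. Set

$$v_{a,i}=\frac{N}{|U_j|\sqrt{B'}}\,O_{a,j}\quad(i\in U_j),\qquad v_{a,i}=0\quad(i\notin U).$$

By (6), $\|v_{a,i}\|\le CN\sqrt B/m^2\le Cm$. The average of $v_{a,i}$ over $i\in[N]$ is the unit vector $v_a=O_a\mathbf 1/\sqrt{B'}$.

Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The *gate* of stage $t$ is

$$G_t=\theta\big(2500\|\ell\|^2/m^2\big),\qquad \ell_a=\big(\langle v_a,z_a\rangle-\tfrac12\|z_a\|\big)_+ ,$$

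and $G_0=1$. The components are $F_i=\sum_{t=1}^PF_{t,i}$, where

$$\begin{aligned}F_{t,i}={}&\frac{\|w\|^2}{2m}-G_{t-1}\big(4m\langle p_i,\xi\rangle+70m\big)+\beta\,\Psi(\omega^{(1)},y^{(1)})+\beta^2\,\Psi(\omega^{(2)},y^{(2)})\\&+\frac{\beta^3}m\sum_{a\in\mathcal A}\Big(\tfrac12\|z_a\|^2-\big\langle v_{a,i},h(\omega^{(3)}_a,z_a)\big\rangle\Big).\end{aligned}\tag{11}$$

The absolute constant $\beta\in(0,1)$ is fixed in Lemma C.4. The constants $C$ in the next two lemmas do not depend on it. Let $F=N^{-1}\sum_iF_i$. In $F$, the factor multiplying $-G_{t-1}$ is

$$4\langle\bar p,\xi\rangle+70m\in[0,140m].\tag{12}$$

**Lemma C.3 (Smoothness and Gap).** Each $\nabla F_i$ is $C$-Lipschitz, and $F(0)-\inf F\le CmP$. For $j=1,2,3$, the dependence of $F$ on $\omega^{(j)}$ contributes a vector of norm at most $C\beta^j$ to the gradient in $w$, $y^{(1)}$, $y^{(2)}$, respectively.

*Proof.* We first check that the three maps are regular.

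*The map $\omega^{(1)}$.* We have $\|\xi\|\le12m$, $\|\dot\xi\|\le1$ and $\|\ddot\xi\|\le C/m$. By Lemma C.1(a), $\|\lambda\|\le13m$ and $\|\lambda\|_1\le13m^2$. Where $\lambda_i>0$,

$$|\dot\lambda_i|\le|\dot\xi_i|+2/m,\qquad |\ddot\lambda_i|\le|\ddot\xi_i|+C/m^2 .$$

Using $m^3\ge N$, we get

$$\gamma^2\sum_i\dot\lambda_i^2\le\frac{CN^2}{m^6}\le C,\qquad \gamma^2\sum_i\lambda_i|\dot\lambda_i|\le\frac{CN}{m^3}\le C,\qquad \gamma^2\sum_i\lambda_i|\ddot\lambda_i|\le C.$$

*The map $\omega^{(2)}$.* Let $\Omega(\phi)=\bigotimes_i(\cos\phi_i,\sin\phi_i)$. The vectors $\Omega$, $\partial_i\Omega$ and $\partial_i\partial_j\Omega$ for $i<j$ are orthonormal, and $\partial_i^2\Omega=-\Omega$. So the first two derivatives of $\Omega$ have norms at most $1$ and $\sqrt3$. Almost everywhere, $\|\dot\phi\|\le1$ and $\|\ddot\phi\|\le C$.

The map $\omega^{(2)}$ is the image of $\Omega$ under a linear contraction. Hence it and its first two derivatives have norm at most $C$ almost everywhere. Where one of its entries is positive, the sine factors are smooth and the cosine factors have Lipschitz gradients.

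*The map $\omega^{(3)}$.* Its norm is at most $12m$. Almost everywhere, its first two derivatives have norms at most $1$ and $C/m$, since $R\ge m$. A positive entry equals $r^{(2)}_a$ times a smooth function of $\|r^{(2)}_+\|^2$, so it has a locally Lipschitz gradient.

Lemma A.3 now gives the three gradient bounds. For $j=3$ we use that $F$ contains the unit vectors $v_a$ and the factor $1/m$.

The same lemma shows that the terms containing $h$ have $C$-Lipschitz gradients, with each relay's own coordinates $r$ treated as the variable. For the last term of (11), this uses $\|v_{a,i}\|/m\le C$. The other terms of (9) also have $C$-Lipschitz gradients. Substituting $r=r(y)$ adds at most $C\|q\|/R\le C$ to the Lipschitz constant, by (10).

The gradient of $\|\ell\|^2$ is $C$-Lipschitz and has norm at most $3\|\ell\|$. Thus $\nabla G_t$ has norm at most $C/m$ and is $C/m^2$-Lipschitz. The factor $4m\langle p_i,\xi\rangle+70m$ and its first two derivatives are bounded by $Cm^2$, $Cm$ and $C$. Their product therefore has a $C$-Lipschitz gradient. Each variable occurs in at most two of the $F_{t,i}$, so $\nabla F_i$ is $C$-Lipschitz.

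Finally, $F(0)\le0$. We have $\|h(\omega,z)\|\le12\omega^2$, together with

$$\|\omega^{(1)}\|^2\le169N/m^2\le169m,\qquad \|\omega^{(2)}\|\le1,\qquad \|\omega^{(3)}\|\le12m.$$

With (12) and $\chi\le3/2$, these bounds show that each stage of $F$ is at least $-Cm$. ∎

**Lemma C.4 (No Early Stationary Points).** For a small enough absolute constant $\beta$, the inequality $\|\nabla F\|\le\beta^4$ implies $G_P=1$.

*Proof.* We show that $G_{t-1}=1$ implies $G_t=1$, by going through the blocks of stage $t$.

*Block $w$.* By Lemma C.3,

$$\|w/m-4\nabla\rho(w/m)O_w\bar p\|\le C\beta.$$

Since $4\|\bar p\|<6$, this forces $\|w\|\le8m$. There $\rho_m$ is the identity, so $\|\xi/m-4\bar p\|\le C\beta\le1/10$. Lemma C.1(b) gives $\|\min\{\omega^{(1)},1/m\}\|\ge1/10$.

*Block $y^{(1)}$.* By Lemma C.3, this relay has $\|\nabla_y\Psi\|\le C\beta\le1/400$. Lemma C.2 gives $\|\phi\|\ge m/12$.

Let a random set $U$ contain each $i$ independently with probability $\sin^2\phi_i$. Its expected size is at least $4\|\phi\|^2/\pi^2\ge m^2/360\ge64$, and its variance is at most its mean. By Chebyshev's inequality,

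$$\|\omega^{(2)}\|^2=\mathbb P\big(|U|\ge m^2/720\big)\ge15/16 .$$

*Block $y^{(2)}$.* The entries of $\omega^{(2)}$ are at most $1/m$, and again $\|\nabla_y\Psi\|\le C\beta$. Lemma C.2 gives $\|r^{(2)}_+\|\ge m/12$. Hence $\|\omega^{(3)}\|\ge m/12$.

*Blocks $z_a$.* Let $E_a=m\beta^{-3}\nabla_{z_a}F$, so that $\sum_a\|E_a\|^2\le m^2\beta^2$. We claim that

$$\omega^{(3)}_a\le2\|E_a\|+4\ell_a.\tag{13}$$

Drop the indices. The claim is immediate if $\omega=0$ or $z=0$. Otherwise let $\hat z=z/\|z\|$. Because $\theta$ is nondecreasing and (12) is nonnegative,

$$E=(\|z\|+\mu/2)\hat z-\mu v-\omega\nabla\rho(z/\omega)v\qquad\text{for some }\mu\ge0 .$$

Suppose $\langle v,\hat z\rangle\ge3/4$. Then $4\ell\ge\|z\|$, which settles the case $\|z\|\ge\omega$. If $\|z\|<\omega$, then $\nabla\rho=I$ and $\|E\|\ge\omega-\|z\|$, so (13) holds.

Suppose $\langle v,\hat z\rangle<3/4$. Then $\|c_1\hat z-c_2v\|\ge\frac12\max\{c_1,c_2\}$ for all $c_1,c_2\ge0$. If $\|z\|\le8\omega$, this gives $\|E\|\ge\omega/2$. Otherwise it gives $\|E\|\ge\|z\|/2-\omega\ge3\omega$. This proves (13).

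Taking norms in (13) yields $m/12\le2m\beta+4\|\ell\|$. For $\beta\le1/600$ we obtain $\|\ell\|\ge m/50$, and so $G_t=1$. ∎

### C.4. Each stage costs a pass

We assign to each isometry a *revealed subspace* $V$ of its domain. During pass $t$, it is the whole domain for stages before $t$, and it is $\{0\}$ for stages after $t$.

For stage $t$, let $A$ be the set of components held so far during this pass, including those carried into it. Call a label $(U,l)$ *open* once $U\subseteq A$. The revealed subspaces are spanned by:

- for $w$, the vectors $p_i$ with $i\in A$;
- for $y^{(1)}$, the coordinates $i\in A$;
- for $y^{(2)}$, the coordinates of open labels;
- for $z_{(U,l)}$, the coordinates $j$ such that a member of $U_j$ has been held while the label was open.

The last subspace has dimension at most $2B$. Indeed, at most $B$ components are held when the label opens. A member of $U$ loaded later in the pass already belongs to $A$, and each component is loaded only once per pass. It must therefore be one of the at most $B$ components carried into the pass.

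Fix $\eta_0>0$ such that $12m\eta_0<1/(4N)$ and $12R\eta_0<\eta$ for both relays. Call a point *tame* if each of its blocks $y$ satisfies $\|P_{V^\perp}O^Ty\|\le\eta_0\|y\|$. Let $\tilde F_i$ be the function obtained from $F_i$ by replacing every $O$ with $OP_V$.

**Lemma C.5 (Hiding).** Let $x$ be tame during pass $t$. Then $G_t,\dots,G_P$ vanish near $x$. If component $i$ is held, then $F_i=\tilde F_i$ near $x$.

*Proof.* In every stage from $t$ onward,

$$\langle v_a,z_a\rangle\le\big(\sqrt{2B/B'}+\eta_0\big)\|z_a\|\le\tfrac12\|z_a\|.$$

Thus $\ell=0$ at $x$, and the gate vanishes nearby. The same holds after replacing $O$ by $OP_V$.

Consider stage $t$. The term $\langle p_i,\xi\rangle$ is unchanged by the replacement, because $i\in A$. The following statements hold near $x$, both before and after the replacement.

1. By Lemma C.1(c), $\omega^{(1)}$ is supported on $A$ and is determined by $(\sigma_j)_{j\in A}$. These numbers are unchanged.
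2. For $j\notin A$, we have $r^{(1)}_j\in(-2\eta,0)$. So the first relay and $\phi$ are unchanged, and $\phi_j=0$.
3. Hence $\omega^{(2)}$ is unchanged and is supported on open labels. Every other label has $r^{(2)}_a\in(-2\eta,0)$. So the second relay and $\omega^{(3)}$ are unchanged, and $\omega^{(3)}$ is supported on open labels.
4. For an open label, $v_{a,i}$ is zero or a multiple of a revealed column. So the last term of (11) is unchanged.

In later stages, the term containing $p_i$ is multiplied by a vanishing gate, and the same four steps apply with $A=\emptyset$. Earlier stages are fully revealed. ∎

**Proof of Theorem 4.6.** Draw all isometries independently and uniformly. Run the method with a simulated oracle that answers using $\tilde F_i$, and reveal each $O|_V$ as $V$ grows. In this run, all loads, queries and the output are determined by the revealed restrictions and independent randomness.

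The number of blocks and $\eta_0$ do not depend on $d_0$. By Lemma A.2 and a union bound, for large $d_0$ all queries and the output are tame with probability at least $1/2$. On this event, Lemma C.5 and induction show that the simulated and true runs coincide. The output then has $G_P=0$, so $\|\nabla F\|>\beta^4$ there by Lemma C.4.

It remains to rescale. Let $C_1$ be the Lipschitz constant from Lemma C.3, and set

$$f_i(x)=\frac{L\nu^2}{C_1}F_i(x/\nu),\qquad \nu=\frac{2C_1\sqrt\epsilon}{L\beta^4}.$$

Each $\nabla f_i$ is $L$-Lipschitz. Also $f(0)-\inf f\le CmP\epsilon/L\le D$ when $c$ is small enough. The output satisfies $\|\nabla f(\hat x)\|^2>4\epsilon$ with probability at least $1/2$. Hence $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon$ for some fixed choice of the isometries. ∎

**Proof of Corollary 4.7.** The upper bound is Corollary 4.5 with $\kappa_H\le L$.

For the lower bound we also use Theorem 3.1 of Peng et al. (2026). It provides absolute constants $n_0,c_0,\delta>0$ such that the following holds for $N\ge n_0$ and $\varepsilon^2\le c_0LD$. On problems with $L$-Lipschitz component gradients and initial gap at most $D$, every randomized method that attains $\|\nabla f\|\le\varepsilon$ with probability $1-\delta$ needs $\Omega(N+\sqrt N\,LD/\varepsilon^2)$ value and gradient evaluations.

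By Markov's inequality with $\varepsilon^2=\epsilon/\delta$, finding an $\epsilon$-stationary point costs $\Omega(N+\sqrt N\,LD/\epsilon)$. This proves the claim when $B>cN$, and it supplies the term $\Omega(N)$ in all cases.

For $B\le cN$, take $P=\lfloor cLD/(M\epsilon)\rfloor$. If $P=0$, the term $\Omega(N)$ suffices. Otherwise a method of sample complexity at most $NP$ uses at most $P$ passes and $NP$ evaluations, so it fails by Theorem 4.6. Since $NP=\Omega(N^{2/3}B^{-1/6}LD/\epsilon)$, the proof is complete. ∎
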